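# The Cost of Searching Doubling Graphs with Learned Distance Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent looking for a goal vertex in a graph can be guided by learned predictions of the distance to the goal. Banerjee, Cohen-Addad, Gupta, and Li showed that, on trees, the cost of such a search is linear in the number $\eta$ of wrong predictions. For known graphs of doubling dimension $\alpha$, they proved a quadratic bound and conjectured a linear one. They also asked whether their bound for unknown trees extends to unknown doubling graphs. We answer both questions. Let $D$ be the distance from the start to the goal. For known graphs, we prove the conjectured bound of $D+2^{O(\alpha)}\eta$. For unknown graphs, we give a deterministic algorithm with cost $D+2^{O(\alpha)}\eta\lg(\eta+2)$. We then show that a linear bound is impossible there: on graphs of constant doubling dimension with $D\le\eta$, every randomized algorithm has worst-case expected cost $\Omega(\eta\lg\eta/\lg\lg\eta)$. The dependence of our algorithm on $\eta$ is thus optimal up to a $\lg\lg\eta$ factor.

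## 1 Introduction

An agent stands at a vertex $s$ of a graph and must walk to a goal vertex $g$, which it recognizes only on arrival. Without guidance, it may have to visit the whole graph. A standard form of guidance is a heuristic function, which assigns to each vertex a prediction of its distance to $g$. If all predictions are exact, the agent follows a shortest path by always stepping to a neighbor with a smaller value.

Such functions are now often learned from data, for example in motion planning [4] and puzzle solving [1]. A learned function comes with no promise of admissibility or consistency, and the agent cannot tell which values are wrong. One wrong value suffices to stop the greedy walk. A group of wrong values can hide the way to the goal or imitate a way that does not exist.

Banerjee et al. [3] initiated the study of this problem in terms of the number $\eta$ of wrong predictions. They distinguished *planning*, where the graph and the predictions are given in advance, from *exploration*, where both are revealed as the agent moves. Let $D$ be the distance from $s$ to $g$. For exploration on trees of maximum degree $\Delta$, they obtained the optimal cost $O(D+\Delta\eta)$. For planning on graphs of doubling dimension $\alpha$, a class that includes grids of fixed dimension, they obtained $D+2^{O(\alpha)}\eta^2$. They conjectured that $\eta^2$ can be replaced with $\eta$, and they left open whether the exploration bound extends from trees to doubling graphs [3, Section 1.1]. This leads to the question: *how much does each wrong prediction cost on a low-dimensional graph, and does the answer depend on whether the graph is known?*

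### 1.1 Our contribution

We work in the model of [3], with unweighted graphs and errors of arbitrary location, sign, and magnitude. Our results are as follows.

1. Section 3.1 proves the conjectured bound of $D+2^{O(\alpha)}\eta$ for planning, by a short new analysis of the algorithm of [3].
2. Sections 3.2 and 3.3 give a deterministic exploration algorithm with cost $D+2^{O(\alpha)}\eta\lg(\eta+2)$. It needs no knowledge of $D$, $\eta$, or $\alpha$.
3. Section 4 gives an $\Omega(\eta\lg\eta/\lg\lg\eta)$ lower bound for randomized exploration with $\alpha=O(1)$ and $D\le\eta$. Hence the linear bound for trees does not extend to doubling graphs, whatever dependence on $\alpha$ is allowed.

For constant $\alpha$, a wrong prediction therefore costs $O(1)$ moves when the graph is known and, in the worst case, about $\lg\eta$ moves when it is not. Our upper bounds count every move, whereas the lower bound counts only distinct visited vertices. Both exploration bounds thus also apply to the number of expanded vertices, the usual cost measure in heuristic search.

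### 1.2 Related work

**Graph search with predictions.** The problem belongs to the area of algorithms with predictions [13]. After [3], the closest work is that of DePavia et al. [7]. They gave an exploration algorithm for arbitrary weighted $n$-vertex graphs with cost $D+\mathcal E_1^-+n\mathcal E_\infty^+$, where $\mathcal E_1^-$ is the total underestimation and $\mathcal E_\infty^+$ is the largest overestimation. This bound grows with $n$ as soon as one value is too large. They also proved a planning bound linear in $\eta$ for graphs that embed into a path or a cycle with constant distortion. Related models consider randomly corrupted pointers toward the goal [5] and queries to arbitrary vertices of a tree [8].

**Exploration of unknown graphs.** Exploring a ball of an unknown graph by walking has been studied without predictions [2, 6, 9]. Appendix A uses an idea of Duncan et al. [9], who keep the unfinished part of the graph in pieces large enough to pay for a trip to them. In our setting, these pieces must serve all distance scales at once. Our algorithm also borrows two other classical ideas. It discards groups of observations together, as in the counting algorithm of Misra and Gries [12], and it raises its distance estimate when stuck, as in real-time search [11].

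## 2 Preliminaries

Throughout, $G=(V,E)$ is a finite, connected, undirected, unweighted graph with at least two vertices. We write $\mathrm{dist}$ for its shortest-path distance and let $B(v,r)=\{u\mid \mathrm{dist}(u,v)\le r\}$. The base of $\lg$ is $2$.

### 2.1 Background on the doubling dimension

**Definition 1** (see [10])**.** The *doubling constant* $\lambda$ of $G$ is the smallest integer such that, for all real $r>0$, every ball of radius $r$ is covered by $\lambda$ balls of radius $r/2$. The *doubling dimension* is $\alpha=\lg\lambda$.

A ball of radius less than $1$ is a single vertex. Applying the definition repeatedly gives the following facts.

**Proposition 1.** *Every vertex has degree less than $\lambda$, and $|B(v,21)|\le\lambda^5$. A subset of $B(v,41r)$ whose pairwise distances exceed $r$ has at most $\lambda^7$ elements.*

### 2.2 Problem formulation

**Instances.** An instance consists of $G$, a start $s$, a goal $g$, and predictions $f:V\to\mathbb Z$. Let $d(v)=\mathrm{dist}(v,g)$ and $D=d(s)$. A vertex $v$ is *right* if $f(v)=d(v)$ and *wrong* otherwise. We let $\eta$ be the number of wrong vertices.

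**Search and its cost.** The agent starts at $s$ and pays one unit per edge traversal. The search ends as soon as it visits $g$, even in the middle of a subroutine. In planning, the agent knows $G$ and $f$. In exploration, it knows only the vertices it has visited, the edges incident to them, and the names and predictions of the endpoints of those edges.

**Remarks on predictions.** Real-valued predictions can be rounded to the nearest integer. Afterward, $\eta$ is at most twice the original $\ell_1$ error, so our upper bounds also hold in terms of that error.

For a nonempty set $S\subseteq V$, let $\mathrm{med}(S)$ be the $\lceil |S|/2\rceil$th smallest prediction on $S$.

**Lemma 1.** *If $S\subseteq B(v,r)$ and fewer than half of the vertices in $S$ are wrong, then $|\mathrm{med}(S)-d(v)|\le r$.*

*Proof.* At least half of the predictions on $S$ are at most the median, and at least half are at least the median. Each of these two groups contains a right vertex, whose prediction is within $r$ of $d(v)$. ∎

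## 3 Upper bounds on the search cost

### 3.1 Planning

Following [3], let $\varphi(v)=|\{u\mid f(u)\ne\mathrm{dist}(u,v)\}|$, the number of errors implied by placing the goal at $v$. Let $C_k=\{v\mid\varphi(v)\le k\}$.

**Lemma 2.** *If $C_k$ is nonempty, its diameter is at most $4k$. Starting from any vertex of $C_k$, the agent can visit all of $C_k$ and end in $C_k$ within $8\lambda^4k$ moves.*

*Proof.* Let $u,v\in C_k$ be at distance $t>0$. If $\mathrm{dist}(u,x)<t/2$, then $\mathrm{dist}(v,x)>t/2$, so $x$ is counted by $\varphi(u)$ or by $\varphi(v)$. There are thus at most $2k$ such vertices $x$. A shortest $u$–$v$ path contains $\lceil t/2\rceil$ of them, which gives $t\le4k$.

Suppose that the diameter $R$ of $C_k$ is positive. Every $u\in C_k$ is at distance at least $R/2$ from some vertex of $C_k$, and hence $|B(u,R/8)|\le2k$. Cover $C_k$ with $\lambda^4$ balls of radius $R/16$, and choose a vertex $u\in C_k$ from each ball that contains one. The balls $B(u,R/8)$ around the chosen vertices cover $C_k$. Each chosen vertex can be reached in $4k$ moves. Its ball is connected and can be toured in another $4k$ moves. ∎

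**Theorem 1.** *There is a deterministic planning algorithm with cost $D+O(\lambda^4\eta)$.*

*Proof.* Walk to a vertex of the first nonempty set among $C_0\subseteq C_1\subseteq C_2\subseteq C_4\subseteq\cdots$, and then tour these sets in order. Since $\varphi(g)=\eta$, one of them with $k\le2\eta$ contains $g$. By Lemma 2, the first walk costs at most $D+8\eta$, and the tours cost at most $32\lambda^4\eta$ in total. ∎

### 3.2 Exploration with a known error budget

In exploration, $\varphi$ is unavailable, and the explored subgraph need not be doubling. We first design a procedure $\mathrm{Advance}(x,\ell_0,K)$, where $K\ge2$ is a power of two and $\ell_0$ is an integer intended to bound $d(x)$ from above. When few errors lie near $x$, it finds a vertex whose distance to the goal is at most $\ell_0-9K$.

In this subsection and Appendix A, *visited* means visited during the current call. Let $\delta$ denote distance in the subgraph induced by the visited vertices. A ball is *complete* if all of its vertices are visited. For a visited vertex $c$ and an integer $r$, the ball $B(c,r)$ is complete exactly when no visited $v$ with $\delta(c,v)<r$ has an unvisited neighbor. The agent can therefore recognize complete balls. On such a ball, $\delta(c,\cdot)=\mathrm{dist}(c,\cdot)$.

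The procedure maintains a *pivot* $y$ and a *level* $\ell$, and it works on the hypothesis that $d(y)\le\ell$. For each *scale* $r\in\{1,2,4,\dots,K/2\}$, it keeps a set $Q_r$ of *centers*, each with its own *bag* of vertices. We use the following terms, always with respect to the current state.

- A center $c\in Q_r$ is *active* if $\delta(y,c)\le41r$ and $B(c,4r)$ is not complete.
- A vertex $u$ in the bag of $c\in Q_r$ is *low* if $f(u)\le\ell-10r$, and *high* otherwise.
- The *trail* is the walk formed by concatenating the paths along which the pivot has moved.

---

**Algorithm 1.** $\mathrm{Advance}(x,\ell_0,K)$

Set $y=x$, $\ell=\ell_0$, and $Q_r=\emptyset$ for all scales $r$. Repeatedly execute the first applicable rule.

1. If the scales of the jumps made so far sum to at least $10K$, return $y$. If $K$ cancellations have been made, fail.
2. If $B(y,21)$ is not complete, visit its vertices in breadth-first order, each by a round trip from $y$.
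3. If some $z$ with $\delta(y,z)\le20K$ has a complete ball $B(z,K)$ with $\mathrm{med}(B(z,K))\le\ell-19K$, walk to $z$ and return it.
4. If, for some scale $r$, a vertex $c$ with $\delta(y,c)\le40r$ has a complete ball $B(c,r)$ disjoint from $Q_r$, add $c$ to $Q_r$ with an empty bag.
5. (*Jump.*) If an active $c\in Q_r$ has at least $r$ low vertices in its bag, discard $r$ of them. Move the pivot to $c$ along a shortest path of visited vertices, and set $\ell\gets\ell-r$.
6. If an active center $c$ has no high vertex in its bag, call $\mathrm{Refill}(c)$.
7. (*Cancellation.*) Discard one high vertex from the bag of every active center, and set $\ell\gets\ell+1$.

---

The jump scales sum to at most $10.5K$, so the trail has length at most $431K$. The next lemma specifies Refill. Its proof, which does not involve predictions, is in Appendix A.

**Lemma 3.** *For an active $c\in Q_r$, $\mathrm{Refill}(c)$ can be implemented with the following properties.*

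1. *It starts and ends at $y$, and it adds to the bag of $c$ exactly the vertices that it newly visits. All of them lie in $B(c,8r)$.*
2. *It adds at most $r$ vertices. If it adds fewer, then $B(c,4r)$ is complete when it ends.*
3. *The refills in one call of Advance cost $O(S+L+K\lg K)$ in total, where $S$ is the sum of their scales and $L$ is the number of moves made by Rule 2.*

We first bound the cost of Advance for arbitrary predictions.

**Lemma 4.** *A call of $\mathrm{Advance}(x,\ell_0,K)$ terminates after $O(\lambda^7K\lg K)$ moves and stays in $B(x,456K)$.*

*Proof.* Every newly visited vertex is within distance $\max\{21,49K/2\}\le25K$ of a pivot. Together with the bound on the trail, this proves the second claim.

There are at most $10K$ jumps and $K$ cancellations. Rule 2 runs at most once per pivot, so $L=O(\lambda^5K)$.

The centers in $Q_r$ have pairwise distances greater than $r$ in $G$. They lie within distance $40r$ of the trail, and hence within distance $41r$ of a set of at most $431K/r+1$ trail vertices. By Proposition 1, we have $r|Q_r|=O(\lambda^7K)$, and at most $\lambda^7$ centers of each scale are active at any time. Since there are $\lg K$ scales, $O(\lambda^7K\lg K)$ vertices are discarded in total.

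A bag of scale $r$ is refilled only when it holds no high vertex and fewer than $r$ low ones. Its size therefore never exceeds $2r$. Every refill of that bag, except possibly the last, adds $r$ vertices. It follows that
$$
S\le(\text{number of discarded vertices})+3\sum_r r|Q_r|=O(\lambda^7K\lg K).
$$
Thus each rule runs finitely often, and Lemma 3 gives the bound on the moves. ∎

The next lemma shows that the active centers always include one in the direction of the goal.

**Lemma 5.** *Suppose that $B(x,456K)$ contains fewer than $K/2$ wrong vertices. If Rule 7 is executed while $d(y)\le\ell$, then some active center $c\in Q_r$ satisfies $d(c)\le\ell-19r$.*

*Proof.* Let $y=p_0,p_1,\dots,p_{d(y)}=g$ be a shortest path. Since $B(y,21)$ is complete and $g$ is unvisited, $d(y)>21$. For $20\le t\le d(y)$, let $r(t)$ be the largest power of two not exceeding $t/20$. The ball $B(p_t,r(t))$ is complete for $t=20$ and is not complete for $t=d(y)$. Take the largest $t$ such that these balls are complete for all indices from $20$ to $t$. Then $p_0,\dots,p_t$ are visited.

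Suppose that $t\ge20K$, and let $z=p_{20K}$. The ball $B(z,K)$ is complete, so it does not contain $g$. It therefore contains $K+1$ vertices of a shortest $z$–$g$ path. Lemma 1 gives $\mathrm{med}(B(z,K))\le d(z)+K\le\ell-19K$, so Rule 3 applies, a contradiction.

Hence $r=r(t)$ is at most $K/2$, and $20r\le t<40r$. Since Rule 4 does not apply, there is a center $c\in Q_r\cap B(p_t,r)$. It satisfies $\delta(y,c)\le41r$. The ball $B(p_{t+1},r(t+1))$ is not complete, and it lies in $B(c,4r)$ because $r(t+1)\le2r$. Thus $c$ is active. Finally, $d(c)\le d(y)-t+r\le\ell-19r$. ∎

**Lemma 6.** *Suppose that $d(x)\le\ell_0$ and that $B(x,456K)$ contains fewer than $K/42$ wrong vertices. Then $\mathrm{Advance}(x,\ell_0,K)$ visits $g$ or returns a vertex $x'$ with $d(x')\le\ell_0-9K$.*

*Proof.* Let $m=\max\{d(y)-\ell,0\}$, let $k$ be the number of cancellations so far, and let $e$ be the number of wrong vertices discarded so far. A vertex enters a bag only on its first visit, so it is discarded at most once. We claim that
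$$
m+k\le42e. \tag{1}
$$
Initially, all three quantities are zero. Only jumps and cancellations change them, and there are four cases.

- A jump to $c\in Q_r$ discards a right vertex $u$. Then $d(c)\le f(u)+8r\le\ell-2r$, so $m$ becomes $0$.
- A jump to $c\in Q_r$ discards only wrong vertices. Then $m$ grows by at most $41r+r$, and $e$ grows by $r$.
- A cancellation occurs while $m\ge1$. Then $m+k$ is unchanged.
- A cancellation occurs while $m=0$. Let $c\in Q_r$ be the center given by Lemma 5. The vertex $u$ discarded from its bag satisfies $d(u)\le\ell-11r<f(u)$ and is thus wrong. Hence $m+k$ grows by one, and $e$ grows by at least one.

This proves (1). In particular $m+k<K$, so the call does not fail. If Rule 1 returns $y$, then
$$
d(y)\le\ell+m\le\ell_0-10K+k+m\le\ell_0-9K.
$$
If Rule 3 returns $z$, then $B(z,K)$ has more than $K$ vertices, as in the proof of Lemma 5. Lemma 1 gives $d(z)\le\ell-18K\le\ell_0-17K$. ∎

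### 3.3 Exploration with an unknown number of errors

Using Advance all the way to the goal would multiply $D$ by a logarithmic factor. We instead walk greedily and call Advance only when stuck, doubling $K$ until a test reports progress. The vertices used in a successful test are permanently *marked*, so the same errors cannot deceive the test twice.

Let $A=2^{14}$, and let $K\ge A$ be a power of two. The procedure $\mathrm{Estimate}(v,K)$ runs a new depth-first search from $v$ until it has met $K$ distinct vertices, and then returns to $v$. It fails if fewer than $K/A$ of them are unmarked. Otherwise, it takes $K/A$ unmarked ones as its *sample* and outputs their median. It costs at most $2K$ moves, and the sample lies in $B(v,K)$.

An *attempt of size $K$ at $x$* computes
$$
\mu=\mathrm{Estimate}(x,K),\qquad x'=\mathrm{Advance}(x,\mu+K,K),\qquad \mu'=\mathrm{Estimate}(x',K).
$$
It *succeeds* if none of these calls fails and $\mu'\le\mu-3K$. Otherwise, the agent retraces its steps to $x$. By Lemma 4, an attempt costs $O(\lambda^7K\lg K)$ and stays in $B(x,500K)$.

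---

**Algorithm 2.** Exploration

Repeat the following, where $x$ denotes the current vertex.

1. (*Greedy step.*) If $x$ has a neighbor $v$ with $f(v)<f(x)$ such that no earlier greedy step used the edge $xv$, move to $v$.
2. (*Episode.*) Otherwise, make attempts of sizes $A,2A,4A,\dots$ at $x$ until one succeeds. Mark its two samples and continue from $x'$.

---

**Lemma 7.** *If $B(x,500K)$ contains fewer than $K/(2A)$ wrong vertices and at most $K/2$ marked vertices, an attempt of size $K$ at $x$ visits $g$ or succeeds.*

*Proof.* Both estimates find enough unmarked vertices, and fewer than half of each sample are wrong. Lemma 1 gives $d(x)\le\mu+K$, and Lemma 6 then gives $d(x')\le\mu-8K$. By Lemma 1 again, $\mu'\le\mu-7K$. ∎

**Theorem 2.** *Algorithm 2 reaches $g$ with cost $D$ if $\eta=0$, and with cost $D+O(\lambda^8\eta\lg(\lambda\eta))$ otherwise.*

*Proof.* If $\eta=0$, the greedy steps follow a shortest path. Assume $\eta\ge1$, and fix any finite prefix of the execution consisting of greedy steps and completed episodes. The *size* of an episode is the size of its successful attempt. Let $T$ be the total size of the episodes in the prefix. We show that $T=O(\lambda\eta)$.

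**Moves away from the goal.** Call an episode *sound* if fewer than half of each of its two samples are wrong. By Lemma 1, a sound episode of size $K$ satisfies
$$
d(x')\le\mu'+K\le\mu-2K\le d(x)-K.
$$
An unsound episode marks at least $K/(2A)$ previously unmarked wrong vertices. The unsound episodes thus have total size at most $2A\eta$.

A greedy step between right vertices decreases $d$ by one. There are at most $\lambda\eta$ other greedy steps, since no edge is used twice. Let $U$ be the sum of the increases of $d$ over all greedy steps and episodes, comparing the start and end of each. Then
$$
U\le\lambda\eta+500\cdot2A\eta=O(\lambda\eta).
$$
Say that a greedy step or an episode from $x$ to $x'$ *crosses* an integer $h$ if $d(x')<h\le d(x)$. A crossing is *repeated* if $h$ has been crossed before. Between two crossings of $h$, the value of $d$ must rise from below $h$ to at least $h$. Hence there are at most $U$ repeated crossings.

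**Weights.** Give weight $2A$ to each wrong vertex, and add weight $2$ to each vertex marked during the prefix. The total weight is at most $2A\eta+4T/A$. Call an episode of size $K$ at $x$ *heavy* if $B(x,250K)$ has weight at least $K/2$. Every episode of size $K>A$ is heavy, by Lemma 7 applied to its failed attempt of size $K/2$.

**Sound episodes that are not heavy.** Such an episode has size $A$, and its starting vertex $x$ and all neighbors of $x$ are right. Thus $x$ has a neighbor $v$ with $f(v)=f(x)-1$. Since no greedy step was available, an earlier greedy step went from $x$ to $v$. The episode therefore makes a repeated crossing of $d(x)$. These episodes have total size at most $AU$.

**Sound heavy episodes.** Associate with each such episode the interval $I=\{h\in\mathbb Z\mid |h-d(x)|\le250K\}$, and let $H$ be the union of these intervals. We have $|I|\le501K$, while the vertices $v$ with $d(v)\in I$ have weight at least $K/2$. A minimal subfamily of the intervals with union $H$ covers each integer at most twice. Therefore,
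$$
|H|\le2004\,(2A\eta+4T/A).
$$
A sound episode of size $K$ crosses at least $K$ integers of its interval. Hence the sound heavy episodes have total size at most $|H|+U$.

**Total cost.** Adding the bounds for the three kinds of episodes gives
$$
T\le4010A\eta+(A+1)U+8016\,T/A.
$$
Since $8016/A<1/2$, we obtain $T=O(\lambda\eta)$. Moreover, $d$ is non-negative, so there are at most $D+U+\lambda\eta$ greedy steps.

These bounds hold for every prefix, so there are finitely many greedy steps and completed episodes. At most $2T/A$ vertices are ever marked. By Lemma 7, no attempt in a final unfinished episode can have size beyond $O(\lambda\eta)$ either. The execution is thus finite and ends at $g$. The attempts in an episode have geometrically increasing sizes, so all episodes together cost $O(\lambda^7\cdot\lambda\eta\lg(\lambda\eta))$. ∎

## 4 Lower bound on the search cost

We now show that most of the logarithmic factor in Theorem 2 is necessary.

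**Theorem 3.** *There is a constant $\lambda_0$ with the following property. For every sufficiently large $\eta$ and every randomized exploration algorithm, there is an instance with doubling constant at most $\lambda_0$, at most $\eta$ wrong vertices, and $D\le\eta$, on which the algorithm visits $\Omega(\eta\lg\eta/\lg\lg\eta)$ distinct vertices in expectation.*

The construction has $J$ blocks at widely separated scales, and the goal lies behind one of them. Every other block contains a hidden shortcut that makes almost all of its predictions right. The agent has to examine a constant fraction of the blocks, although most of the vertices it examines are right.

*Proof.* Let $J$ be the largest power of $4$ with $J^{J+1}\le\eta^{1/3}$, and let $N$ be the largest power of $4$ with $N\le\eta/9$. Then $J=\Theta(\lg\eta/\lg\lg\eta)$ and $N=\Theta(\eta)$. We may assume $J\ge16$. Put $\sigma_0=0$ and $\sigma_j=J^{j-1}\sqrt N$ for $j\ge1$. We describe edges with positive integer lengths; an edge of length $l$ stands for a path of $l$ unit edges.

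**Rooms.** For a power $n$ of $4$, a *room* with $n$ leaves is a complete $4$-ary tree whose edges have length $1$ at the leaves and double in length at each step toward the root. Its depth is $\sqrt n-1$, and it has at most $2n$ vertices after subdivision. A *large* room has $N$ leaves. A *small* room has $N/J$ leaves, and we denote its depth by $q$.

**Blocks.** For $j=1,\dots,J$, block $j$ is built as follows.

- Take two complete binary trees with $J$ leaves each: a *lower* tree with root $a_j$ and an *upper* tree with root $w_j$. Their edges have length $2\sigma_j$ at the leaves and double at each step toward the root.
- Join corresponding leaves of the two trees by a *rung* of length $4\sigma_j+2q+1$.
- Attach a small room, by its root, to each end of each rung. Attach a large room to $w_j$.

The distance from $a_j$ to $w_j$ within the block is $M_j=4J\sigma_j+2q+1$. A *slot* is a pair of corresponding leaves in the two small rooms of one rung, so each block has $N$ slots. A *shortcut* is a unit edge joining the two leaves of a slot. It connects the ends of the rung by a path that is shorter than the rung by $4\sigma_j$.

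**The graph.** Take two paths $s=a_0,a_1,\dots,a_J$ and $s=z_0,z_1,\dots,z_J$, called the *spines*, whose $j$th edges have length $\sigma_j-\sigma_{j-1}$. Join $z_j$ to $w_j$ by a *bridge* of length $M_j-2\sigma_j$. In each block $j$, add a shortcut at an independent uniformly random slot $\xi_j$. Call the resulting graph $G_\xi$.

Independently choose a uniformly random block $j^*$ and a uniformly random leaf $b$ of its large room. To obtain the instance, delete the shortcut of block $j^*$ and join $b$ to a new vertex $g$. Let $D=M_J+\sqrt N$. Choose the positive length of the edge $bg$ so that the path from $s$ along the $z$-spine, over bridge $j^*$, and through $b$ to $g$ has length $D$. Appendix B shows that this graph has doubling constant $O(1)$.

**Distances.** Let $\mathrm{dist}_j$ denote distance within block $j$, including its shortcut if $j\ne j^*$ and the edge $bg$ if $j=j^*$. Define $\psi(s)=0$, $\psi(z_j)=-\sigma_j$, and, for $x$ in block $j$,
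$$
\psi(x)=\begin{cases}\sigma_j+\mathrm{dist}_j(a_j,x)&\text{if }j\ne j^*,\\ \sigma_j-\mathrm{dist}_j(a_j,x)&\text{if }j=j^*.\end{cases}
$$
We have $\psi(w_j)=M_j-3\sigma_j$ for $j\ne j^*$ and $\psi(w_j)=\sigma_j-M_j$ for $j=j^*$. In both cases, $|\psi(w_j)-\psi(z_j)|$ equals the length of the bridge. Extending $\psi$ linearly along the spines and bridges thus gives a $1$-Lipschitz function with $\psi(g)=-D$. Hence $d\ge D+\psi$ everywhere, and in particular $d(s)=D$.

A vertex $x$ in a block $j\ne j^*$ has a path of length $\psi(x)$ to $s$. Therefore,
$$
d(x)=D+\sigma_j+\mathrm{dist}_j(a_j,x)\qquad(x\text{ in block }j\ne j^*). \tag{2}
$$

**Predictions.** Let $h_j(x)$ be the distance from $a_j$ to $x$ in block $j$ without a shortcut. Set
$$
f(x)=\begin{cases}D+\sigma_j+h_j(x)&\text{in the small rooms of block }j,\\ D+\sigma_j+h_j(x)-4\sigma_j&\text{in the large room of block }j,\\ 0&\text{elsewhere.}\end{cases}
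$$
These values do not depend on the random choices.

Consider a block $j\ne j^*$. By (2), its large room is right. Let $u$ be the upper end of the rung bypassed by the shortcut. We claim that every small room of this block, except the one attached to $u$, is also right.

Suppose that a shortest path in the block from $a_j$ to a vertex $x$ in such a room uses the shortcut. It must enter the shortcut at its lower end, which is closer to $a_j$, and it then reaches $u$ after $h_j(u)-4\sigma_j$ steps. If $x$ is in a lower room, this already exceeds $h_j(x)$. If $x$ is in an upper room with root $u'\ne u$, the path needs at least $4\sigma_j$ further steps to reach $u'$, while $h_j(u')=h_j(u)$. In neither case is the path shorter than $h_j(x)$, so the claim follows from (2).

The rooms of block $j^*$ have at most $6N$ vertices. The exceptional small rooms of the other blocks have at most $2N$ vertices in total. Only $O(J^{J+1}\sqrt N)=o(N)$ vertices lie outside rooms. Hence at most $9N\le\eta$ vertices are wrong. We also have $D=O(J^J\sqrt N)\le\eta$.

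**Cost.** Fix a deterministic algorithm, and run it on $G_\xi$ without a goal for its first $JN/32$ distinct vertices. Say that a slot is *probed* when one of its leaves is visited.

Until $\xi_j$ is probed, the run agrees with the run on the graph without that shortcut, which is independent of $\xi_j$. Thus $\xi_j$ is among the first $N/8$ slots probed in block $j$ with probability at most $1/8$. At most $J/4$ blocks have more than $N/8$ probed slots. Since $j^*$ is independent of this run, $\xi_{j^*}$ is probed with probability at most $3/8$. The leaf $b$ is uniform among the $JN$ leaves of large rooms, so it is visited with probability at most $1/32$.

With probability greater than $1/2$, neither event occurs. The algorithm then makes the same observations on the actual instance, so it does not find $g$ among its first $JN/32$ vertices. The expected number of visited vertices is therefore at least $JN/64$. For a randomized algorithm, averaging over its random choices yields a fixed instance with the same bound. ∎

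## 5 Conclusion and discussion

We have studied search with distance predictions on graphs of doubling dimension $\alpha$. For planning, we have proved the linear bound conjectured in [3]. For exploration, we have shown that no linear bound exists and that $D+2^{O(\alpha)}\eta\lg(\eta+2)$ moves suffice. The exponential dependence on $\alpha$ is unavoidable in both settings: the $\Omega(\Delta\eta)$ lower bound of [3] uses $\Delta$ paths with a common endpoint, and this graph has doubling constant $O(\Delta)$.

A factor of $\lg\lg\eta$ remains between our two exploration bounds. In Theorem 3, each block needs $J$ well-separated rungs and therefore occupies about $\lg J$ distance scales, whereas Algorithm 1 pays for every scale separately. We do not know which bound is tight. Our results also concern only unweighted, undirected graphs, and they count every inexact prediction as wrong. Allowing a small relative error at all vertices, in addition to $\eta$ arbitrary errors, would be a useful extension for learned heuristics.

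# Appendix

## A How to refill a bag

We prove Lemma 3. The unvisited vertices near a center may form many small components, and a separate trip to each would be too expensive. We therefore maintain a structure that lets these trips share their cost.

### A.1 Pieces and the procedure

A visited vertex is *open* if it has an unvisited neighbor. A *piece* consists of three parts:

- a walk $P$ of visited vertices;
- a position on the trail, called its *anchor*;
- a walk of visited vertices from the anchor to an end of $P$, called its *link*.

We write $|P|$ for the number of edges of a walk. The *size* of a piece is $|P|+|\text{link}|$. We maintain the invariant that every open vertex lies on the walk $P$ of some piece. Pieces are created and deleted but never modified, and a new piece is always anchored at the current end of the trail.

Each walk made by Rule 2 becomes a piece with an empty link. This establishes the invariant at the first execution of that rule and preserves it at later ones. Apart from Rule 2, only Refill visits new vertices.

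For a scale $r$, divide the positions of the trail, counted from its start, into *windows* of $r$ consecutive positions. The window containing the last position is *current*. To *clear* a walk, the agent traverses it and, from each of its vertices, runs a depth-first search through unvisited vertices. After clearing, no vertex of the walk and no vertex found by these searches is open.

For $c\in Q_r$, $\mathrm{Refill}(c)$ repeats the following while $B(c,4r)$ is not complete. Choose an open vertex $v$ with $\delta(c,v)<4r$ and a piece whose walk $P$ contains $v$. Then perform one of two steps, each starting and ending at $y$.

- **Step (a): the piece has size greater than $r$.** Fix an occurrence of $v$ on $P$, and let $P'$ be the subwalk of positions at most $r$ steps from it. Go to $P'$ and clear it. Replace the piece by the at most two remaining subwalks of $P$ that have an edge. Each shares an end with $P'$ and receives a link through $c$ and $v$ of length at most $46r$.
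- **Step (b): the piece has size at most $r$.** Go to its anchor and traverse the window containing that anchor. For every piece of size at most $r$ anchored in this window, follow its link, clear its walk, delete the piece, and return to the window.

The refill is *interrupted* as soon as it visits its $r$th new vertex. The piece being cleared is then left as it is. The walk made by the unfinished depth-first search, which has at most $2r$ edges, becomes a new piece with a shortest link from $y$. The agent returns to $y$, and the refill ends. Completed steps and interruptions both preserve the invariant.

### A.2 Proof of Lemma 3

In Step (a), every vertex of the cleared walk is within $\delta$-distance $5r$ of $c$. In Step (b), the first anchor is within $5r$ of $c$, its window is within $6r$, and the cleared walks are within $7r$. A depth-first search goes at most $r$ edges further. This proves the first property. It also shows that a piece created by an interruption has a link of length at most $48r$. The second property follows from the stopping rule.

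We now bound the cost. The depth-first searches cost at most $2r$ per refill. Apart from these moves, Step (a) costs $O(r)$, and Step (b) costs $O(r)$ plus twice the total size of the pieces it deletes. Each refill has at most one interrupted step, so the $O(r)$ terms of interrupted steps sum to $O(S)$.Consider the non-negative potential
$$
\Psi=\sum_{\text{pieces}}\bigl(200|P|+|\text{link}|\bigr).
$$
Rule 2 and the interruptions increase it by $O(L+S)$ in total. The two steps decrease it as follows.

- If a completed Step (a) has $|P|\le r$, the whole piece disappears. Then $\Psi$ decreases by at least its size, which exceeds $r$.
- If a completed Step (a) has $|P|>r$, then $|P'|\ge r$. Hence $\Psi$ decreases by at least $200r-2\cdot46r\ge r$.
- Each deletion in Step (b) decreases $\Psi$ by at least the size of the deleted piece.

Thus the scales of the completed Steps (a), together with the sizes of the pieces deleted in Steps (b), sum to $O(S+L)$.

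It remains to pay $O(r)$ for each completed Step (b). A window that is not current never receives a new piece. Once Step (b) is completed on such a window, it is never used again at that scale. These steps number at most $431K/r+1$ at scale $r$, so they cost $O(K\lg K)$ over all scales.

Finally, two completed Steps (b) on the current window within one refill must be separated by a Step (a) that creates a piece. We charge the first such step to the refill and each later one to a Step (a) since the previous one. This adds $O(S+L)$. The same counts show that every refill terminates, and the total cost is $O(S+L+K\lg K)$. ∎

## B The doubling dimension of the lower-bound instances

Consider a graph with positive integer edge lengths. For $\rho>0$, call an edge *short* if its length is less than $\rho$, and *long* otherwise. A *cluster* is a connected component of the subgraph of short edges, together with its subdivision vertices. It may be a single vertex.

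**Lemma 8.** *Let $C\ge2$. Suppose that, for every $\rho>0$, each cluster has diameter at most $C\rho$ and is incident to at most $C$ long edges. Then the subdivided graph has doubling constant bounded by a function of $C$.*

*Proof.* Consider a ball of radius $R$, and put $\rho=R/(2C)$. The incidence graph between clusters and long edges has maximum degree at most $C$. A path of length at most $R$ traverses at most $2C$ long edges completely. The ball therefore meets at most $C^{O(C)}$ clusters and long edges.

Each cluster is covered by one ball of radius $R/2$. The intersection of the ball with a long edge consists of at most three subpaths of length at most $2R$, and these are covered by $O(1)$ balls of radius $R/2$. ∎

We verify the hypothesis for the instances of Section 4 with an absolute constant $C$. Fix $\rho$.

**Within a block.** First ignore the shortcut of block $j$. All room edges are shorter than $2\sigma_j$. The binary trees have edge lengths $2\sigma_j,4\sigma_j,\dots,J\sigma_j$, and the rungs have length between $4\sigma_j$ and $8\sigma_j$. Hence a cluster within the block is one of the following:

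- a single vertex, or a vertex of a room with all its descendants in that room;
- a subtree of a binary tree with at most four leaves, together with their small rooms;
- two corresponding subtrees of the binary trees, together with their rungs and small rooms;
- the whole block.

Each is incident to $O(1)$ long edges. Each has diameter $O(\rho)$, because edge lengths decrease geometrically toward the leaves. The shortcut merges at most two of these clusters, so both properties persist when it is added.

**Between blocks.** The longest edge of block $i$ has length $J\sigma_i=\sigma_{i+1}$. The blocks with no long edge are therefore blocks $1,\dots,j$ for some $j\ge0$.

If $j\ge1$, then $\sigma_{j+1}<\rho$. The first $j$ edges of both spines and the first $j-1$ bridges are then short. Together with blocks $1,\dots,j$, they form a connected subgraph of diameter $O(\rho)$ that is incident to only $O(1)$ other edges.

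If $j<J$, then $\rho\le\sigma_{j+2}$. All spine edges of index at least $j+3$ and all bridges of index at least $j+1$ are then long.

In every case, only $O(1)$ short edges remain unaccounted for, possibly including $bg$. Each merges at most two of the components already described. Thus every cluster has diameter $O(\rho)$ and $O(1)$ incident long edges, and Lemma 8 gives the constant $\lambda_0$ in Theorem 3. ∎
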